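# Consensus sets of homogeneous multi-agent formations with polynomial dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether identical linear agents reach consensus on a graph is decided by its Laplacian eigenvalues. We determine which families of connected simple graphs occur as the set on which a polynomial agent reaches consensus from every initial state. They are exactly the families closed under graph quotients. All of them are obtained by exact tuning of one real parameter in a single quadratic agent of order 74, diffusively coupled through one coordinate. Within any finite collection of graphs, the same freedom is obtained robustly with planar agents of higher degree.

## I. Introduction

A formation of identical linear agents splits into small systems, one for each eigenvalue of the interconnection matrix [1], [2], [3]. The agent therefore defines a region, and it reaches consensus on precisely the graphs whose nonzero Laplacian eigenvalues lie in that region. The master stability function [4] gives a similar description of local synchronisation for nonlinear agents.

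Massioni and Scorletti [5] proposed extending this decomposition to global consensus of polynomial agents, through a test in which the graph appears only by its eigenvalues. This raises the question of what the set of graphs that such a test approximates can look like. There is numerical evidence, for Kuramoto oscillators, that cospectral graphs can behave differently [6]. It is also known that solutions on a quotient of a graph lift to the graph itself [7], [8], [9], so consensus passes from a graph to its quotients. We know of no earlier work that determines whether there are other restrictions.

In this paper we show that there are none. Every quotient-closed family of connected simple graphs is the exact consensus set of a quadratic agent. The order of the agent is fixed, each agent transmits one scalar, and only one real parameter depends on the family. Outside the family, consensus fails along a specially chosen solution on which one internal state of each agent is unbounded. For finitely many graphs we give a robust version, in which failure is caused by a stable equilibrium. We also prove that equilibria cannot suffice for all infinite families.

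The closest precedent is in distributed computing, where graph lifts describe what anonymous processors can verify [10], [11]. We borrow from there the idea of a locally checked certificate. Those processors have unbounded discrete memory and read their neighbours separately. Our agents are polynomial vector fields of fixed size that receive only a sum, and they must converge from every initial state when no certificate exists. Storing infinite information in real constants is a known device [12], [13]. Polynomial vector fields have also recently been shown to have undecidable stability problems [14], [15]. In those results the vector field changes with the instance, whereas here one agent serves all graphs.

## II. Preliminaries

### A. Notation

We write $\mathbb N=\{0,1,\dots\}$, $\mathrm i=\sqrt{-1}$, and $\mathbf 1$ for a vector of ones. A *graph* is finite, simple, undirected and connected, has at least two vertices, and is considered up to isomorphism. Adjacency is written $i\sim j$, and $\mathcal P_H$ is the Laplacian of $H$. A complex state counts as two real states. The letter $C$ denotes positive constants that may change from line to line.

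We use Barbalat's lemma and LaSalle's principle [16], together with the following consequence of variation of constants. If $\operatorname{Re}\lambda(t)$ is eventually positive and has infinite integral, then

$$\dot w=-\lambda(t)w+o(\operatorname{Re}\lambda(t))\quad\Longrightarrow\quad w(t)\to0. \tag{1}$$

### B. Formations

**Definition 1 (Consensus set).** An *agent* of order $n$ is a pair of polynomial maps $f,g:\mathbb R^n\to\mathbb R^n$. Its *formation* on a graph $H$ with $N$ vertices is

$$\dot x_i=f(x_i)+\sum_{j=1}^N(\mathcal P_H)_{ij}\,g(x_j),\qquad i=1,\dots,N. \tag{2}$$

The formation *reaches consensus* if every solution exists for all $t\ge0$ and satisfies $\|x_i-x_j\|\to0$ for all $i,j$. The *consensus set* of the agent is the family of graphs on which this happens.

This is the model of [5], with a Laplacian as pattern matrix. If $f$ and $g$ are affine, with linear parts $A_a$ and $A_b$, consensus holds exactly when $A_a+\lambda A_b$ is Hurwitz for each nonzero eigenvalue $\lambda$ of $\mathcal P_H$.

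### C. Quotients

**Definition 2 (Quotient).** A graph $G$ is a *quotient* of $H$ if there is a map $\pi:V(H)\to V(G)$ such that

$$\mathcal P_HE=E\,\mathcal P_G, \tag{3}$$

where $E_{ia}=1$ if $\pi(i)=a$ and $E_{ia}=0$ otherwise. A family is *quotient-closed* if it contains every quotient of each of its members.

Both sides of (3) have zero row sums. Hence (3) says that, for each $b\ne\pi(i)$, the vertex $i$ has exactly one neighbour in $\pi^{-1}(b)$ if $b\sim\pi(i)$, and none otherwise. Edges inside a fibre are unrestricted. Fibres over adjacent vertices are joined by a perfect matching, so $\pi$ is onto and $|V(G)|$ divides $|V(H)|$. In particular, a graph with a prime number of vertices is its own only quotient.

The next fact is standard [7], [8], [9].

**Lemma 3.** *Every consensus set is quotient-closed.*

*Proof.* If $(x_a)$ solves (2) on $G$, then $(x_{\pi(i)})$ solves (2) on $H$, by (3). Since $\pi$ is onto, consensus on $H$ implies consensus on $G$. ∎

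### D. Problem formulation

**Problem 4.** Determine which families of graphs are consensus sets of polynomial agents.

## III. Agents that check a certificate

We first turn a system of local conditions into an agent. The agent stores a candidate solution and erases it unless the conditions hold in the limit.

**Definition 5 (Certificate).** A *constraint system* has unknowns $y\in\mathbb R$ and $z\in\mathbb R^\ell$, where the first coordinate of $z$ is called $\xi$. It consists of $\mu$ equations $F(y,z)=0$ and $\nu\ge1$ *power conditions* of the form

$$\alpha\in\mathbb N\quad\text{and}\quad\operatorname{Re}\,\omega^{\alpha}=Q(z). \tag{4}$$

Here $\alpha$ is a coordinate of $z$, $\omega\ne0$ is a complex constant, and all $F$ and $Q$ are real polynomials of degree at most two.

A *certificate* on $H$ is an assignment $(y_i,z_i)$ to the vertices, together with a nonempty set $\mathcal A$ of *active* vertices, such that:

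- $(y_i,z_i)$ solves the constraint system for $i\in\mathcal A$;
- $z_i=0$ for $i\notin\mathcal A$;
- the vectors $y=(y_i)$ and $\xi=(\xi_i)$ satisfy $(I+\mathcal P_H)y=\xi$.

The agent associated with a constraint system is defined as follows, with the vertex index omitted. Its first state is $y$, and its only input is $u_i=\sum_{j\sim i}(y_j-y_i)$. With $\zeta\in\mathbb C$, set

$$\begin{aligned}
\dot y&=-y+\xi+u, & \dot z&=-\kappa z, & \dot\zeta&=(\mathrm i-\kappa)\zeta,\\
\dot\tau&=1-\kappa\tau, & \dot\epsilon&=1-\tau\epsilon .
\end{aligned} \tag{5}$$

For each power condition, add states $r\in\mathbb R$ and $\gamma,v,\tilde\gamma,\tilde v\in\mathbb C$:

$$\begin{aligned}
\dot r&=-\kappa r,\\
\dot\gamma&=(\zeta-1)\gamma+r, & \dot v&=(\mathrm i\alpha-\epsilon)v+\epsilon\gamma,\\
\dot{\tilde\gamma}&=(\omega\zeta-1)\tilde\gamma+r, & \dot{\tilde v}&=(\mathrm i\alpha-\epsilon)\tilde v+\epsilon\tilde\gamma .
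\end{aligned} \tag{6}$$

Let the residual $\mathcal R\in\mathbb R^{\mu+2\nu}$ list all the quantities $F(y,z)$, $|v|^2-1$ and $\operatorname{Re}(\bar v\tilde v)-Q(z)$. The remaining states satisfy

$$\dot e=-e+\mathcal R,\qquad \dot\sigma=-\sigma+\|e\|^2,\qquad \dot\kappa=-\kappa+\sigma^2. \tag{7}$$

This is an agent of order $\ell+\mu+11\nu+7$, with $f$ quadratic and $g(x)=-\operatorname{diag}(1,0,\dots,0)\,x$.

The state $\kappa$ is the rate of erasure. If the stored data survive, then $\tau\sim t$ and $\epsilon\sim1/t$. The states $v$ and $\tilde v$ then act as increasingly selective resonators, which respond only when $\alpha\in\mathbb N$, and do so in the ratio $\omega^\alpha$.

**Lemma 6.** *For the agent (5)–(7) there is a point $x^*$, independent of the constants $\omega$, such that the following hold on every graph $H$.*

1. *All solutions exist for $t\ge0$, and $\mathbf 1\otimes x^*$ is a locally exponentially stable equilibrium.*
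2. *If $H$ has no certificate, every solution converges to $\mathbf 1\otimes x^*$.*
3. *For every certificate with all vertices active, there is a solution whose components $(y_i,z_i)$ converge to it.*

*Proof.* **Step 1: bounds.** Consider any solution. For each agent put $\rho(t)=\exp(-\int_0^t\kappa)$. By (7), $\kappa(t)\ge-|\kappa(0)|e^{-t}$. Hence $\rho(t)/\rho(s)\le C$ for $t\ge s$, and $\dot\rho\le Ce^{-t}$. Moreover,

$$(z,r,\zeta)=\rho\cdot\big(z(0),r(0),\zeta(0)e^{\mathrm it}\big),\qquad
\tau=\rho\cdot\Big(\tau(0)+\int_0^t\frac{ds}{\rho(s)}\Big). \tag{8}$$

Thus $z,r,\zeta$ are bounded and $|\tau|\le C_0(1+t)$ for some $C_0$. The states $y,\epsilon,\gamma,\tilde\gamma,v,\tilde v,e,\sigma,\kappa$, taken in this order, solve linear equations whose coefficients and inputs are bounded on bounded intervals. So there is no finite escape time.

Since $\rho>0$ and $\dot\rho\le Ce^{-t}$, the function $\rho$ has bounded variation and a limit $\rho^\infty\ge0$. Therefore $z\to z^\infty$ for each agent, and $y\to y^\infty=(I+\mathcal P_H)^{-1}\xi^\infty$.

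By (8), $\tau$ is eventually positive. From then on, $\dot\epsilon\ge1/2$ whenever $\epsilon\le1/(2C_0(1+t))$. So eventually

$$\epsilon\ge\frac1{2C_0(1+t)}. \tag{9}$$

Integration by parts gives $|\int_s^t\zeta|\le C$, because $\rho$ has bounded variation. Consequently

$$\Big|\exp\int_s^t(\omega\zeta-1)\Big|\le Ce^{-(t-s)}\qquad(t\ge s), \tag{10}$$

and the same holds with $1$ in place of $\omega$. Hence $\gamma,\tilde\gamma$ are bounded. Once $\epsilon>0$, the modulus $|v|$ decreases whenever it exceeds $\sup|\gamma|$, and similarly for $\tilde v$. So $v,\tilde v$ are bounded, and then so are $\mathcal R,e,\sigma,\kappa$.

**Step 2: the resonators.** Consider an agent with $\rho^\infty>0$, and put $\hat\rho=\rho/\rho^\infty$. For suitable constants,

$$(z,r,\zeta)=\hat\rho\cdot(z^\infty,r^\infty,\zeta^\infty e^{\mathrm it}),\qquad\hat\rho\to1. \tag{11}$$

Fix a power condition and define

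$$\tilde\Gamma(t)=r^\infty\sum_{l\ge0}c_l(\omega\zeta^\infty)^le^{\mathrm ilt},\qquad c_0=1,\quad c_l=\frac{c_{l-1}}{1+\mathrm il}.$$

We have $0<|c_l|\le1/l!$. Comparing coefficients shows that $\dot{\tilde\Gamma}=(\omega\zeta^\infty e^{\mathrm it}-1)\tilde\Gamma+r^\infty$.

Split $\tilde\Gamma=\tilde\Gamma_{\rm r}+\tilde\Gamma_{\rm n}$, where $\tilde\Gamma_{\rm r}$ is the term with $l=\alpha^\infty$, or zero if $\alpha^\infty\notin\mathbb N$. Let $\tilde\Phi$ be obtained by dividing the $l$th term of $\tilde\Gamma_{\rm n}$ by $\mathrm i(l-\alpha^\infty)$. Then $\tilde\Phi$ is bounded and $\dot{\tilde\Phi}=\mathrm i\alpha^\infty\tilde\Phi+\tilde\Gamma_{\rm n}$.

Put $\tilde\delta=\tilde\gamma-\tilde\Gamma$ and $\tilde w=\tilde v-\tilde\Gamma_{\rm r}-\tilde\Phi/t$. Substitution in (6) gives

$$\dot{\tilde\delta}=(\omega\zeta-1)\tilde\delta+(\hat\rho-1)\big(\omega\zeta^\infty e^{\mathrm it}\tilde\Gamma+r^\infty\big), \tag{12}$$

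$$\dot{\tilde w}=(\mathrm i\alpha-\epsilon)\tilde w+\mathrm i(\alpha-\alpha^\infty)\tilde\Gamma_{\rm r}+\tilde\eta, \tag{13}$$

where

$$\tilde\eta=\mathrm i(\alpha-\alpha^\infty)\frac{\tilde\Phi}t+\epsilon\tilde\delta+\Big(\epsilon-\frac1t\Big)\Big(\tilde\Gamma_{\rm n}-\frac{\tilde\Phi}t\Big).$$

We use the same definitions and identities without tildes, with $\omega$ replaced by $1$.

**Step 3: surviving data solve the constraints.** Continue to assume $\rho^\infty>0$. By (8), $\tau/t\to1$. The function $\Delta=t\epsilon-1$ satisfies

$$\dot\Delta=-(\tau-1/t)\Delta+t-\tau+1/t,$$

so $t\epsilon\to1$ by (1). In particular $\epsilon$ is bounded, and hence so are $\dot{\mathcal R}$, $\ddot e$, $\dot\sigma$ and $\ddot\sigma$.

The integral $\int_0^t\sigma^2=\kappa(t)-\kappa(0)-\log\rho(t)$ is bounded. Three applications of Barbalat's lemma now give, in turn, $\sigma\to0$, then $\dot\sigma\to0$ and $e\to0$, and finally $\dot e\to0$ and $\mathcal R\to0$. Thus every equation $F(y^\infty,z^\infty)=0$ holds, and $|v|\to1$ for each power condition.

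By (10) and (12), $\delta,\tilde\delta\to0$. So $\eta,\tilde\eta=o(1/t)$. If $\alpha^\infty\notin\mathbb N$, then $\Gamma_{\rm r}=0$, and (13) and (1) give $v\to0$. This contradicts $|v|\to1$.

Hence $\alpha^\infty=l\in\mathbb N$, and $\tilde\Gamma_{\rm r}=\omega^l\Gamma_{\rm r}$. The middle term of (13) therefore cancels in the equation for $\tilde w-\omega^lw$. By (1), $\tilde v-\omega^lv\to0$, so

$$Q(z^\infty)=\lim\operatorname{Re}(\bar v\tilde v)=\operatorname{Re}\,\omega^l.$$

We conclude that if $\mathcal A=\{i:\rho_i^\infty>0\}$ is nonempty, the limits $(y_i^\infty,z_i^\infty)$ form a certificate.

**Step 4: convergence without a certificate.** If there is no certificate, then $\rho^\infty=0$ for every agent. Thus $z,r,\zeta,y\to0$. By (10), $\gamma,\tilde\gamma\to0$, and by (9) and (1), $v,\tilde v\to0$.

Let $e^*$ be the value of $\mathcal R$ when all these states vanish. It has an entry equal to $-1$, so $\kappa^*=\|e^*\|^4\ge1$. Successively,

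$$e\to e^*,\quad\sigma\to\|e^*\|^2,\quad\kappa\to\kappa^*,\quad\tau\to1/\kappa^*,\quad\epsilon\to\kappa^*.$$

These limits define $x^*$ and prove statement 2.

On any graph, $\mathbf 1\otimes x^*$ is an equilibrium. Its Jacobian is block triangular in the order $(z,r,\zeta)$, $y$, $(\gamma,\tilde\gamma)$, $(v,\tilde v)$, $e,\sigma,\kappa,\tau,\epsilon$. The eigenvalues are $-\kappa^*$, $-\kappa^*\pm\mathrm i$, $-1$, $-1/\kappa^*$ and those of $-(I+\mathcal P_H)$. This completes statement 1.

**Step 5: a certificate can survive.** Let $(y_i^\infty,z_i^\infty)$ be a certificate with all vertices active. For each agent set $\zeta^\infty=1$, and for each power condition set $r^\infty=1/|c_{\alpha^\infty}|$. Then $\mathcal R$ vanishes when $(y,z,v,\tilde v)=(y^\infty,z^\infty,\Gamma_{\rm r},\tilde\Gamma_{\rm r})$.

For $T\ge4$, let $\mathcal K$ be the set of continuous functions $\kappa:[T,\infty)\to\mathbb R^N$ with $0\le\kappa_i(t)\le t^{-3}$. Given $\kappa\in\mathcal K$, define $z,r,\zeta$ for each agent by (11), with

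$$\hat\rho(t)=\exp\int_t^\infty\kappa=1+O(t^{-2}).$$

Solve the other equations of (5)–(7), except the one for $\kappa$, with the following values at time $T$:

$$y=y^\infty,\quad\tau=T,\quad\epsilon=1/T,\quad\delta=\tilde\delta=w=\tilde w=0,\quad e=0,\quad\sigma=0.$$

Finally define $\kappa^+$ by $\dot\kappa^+=-\kappa^++\sigma^2$ and $\kappa^+(T)=0$. All constants in this step are independent of $T$ and $\kappa$. This includes the one in (10), since $\hat\rho$ is monotone with values in $[1,2]$.

We have $0<\tau\le t$ and $t-\tau=\int_T^t\kappa\tau\le1$. Also,

$$\frac{d}{dt}\Big(\epsilon-\frac1t\Big)=-\tau\Big(\epsilon-\frac1t\Big)+\frac{t-\tau}t+\frac1{t^2}.$$

The input lies in $[0,2/t]$, and $4/t^2$ is a supersolution for $t\ge4$. Hence $0\le\epsilon-1/t\le4/t^2$.

An exponentially stable linear filter started at zero preserves bounds of the form $O(t^{-\beta})$. So $y-y^\infty$, $\delta$ and $\tilde\delta$ are $O(t^{-2})$, and so is the whole input of (13). Since $\epsilon\ge1/t$,

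$$|w|,\ |\tilde w|\le C\int_T^t\frac st\,s^{-2}\,ds\le C\,\frac{\log t}t=O(t^{-4/5}).$$

It follows that $\mathcal R,e=O(t^{-4/5})$, that $\sigma=O(t^{-8/5})$, and that $0\le\kappa^+\le Ct^{-16/5}$. For large $T$, the map $\kappa\mapsto\kappa^+$ therefore sends $\mathcal K$ into itself.

Give $\mathcal K$ the topology of uniform convergence on compact intervals. It is closed and convex. The map is continuous, by dominated convergence and continuous dependence for linear equations. Its image is bounded and uniformly Lipschitz, hence relatively compact. The Schauder–Tychonoff theorem gives a fixed point. After a time shift, this is the solution required in statement 3. ∎

## IV. Main result

We now choose constraints whose certificates are quotient maps. A preliminary lemma allows one integer to describe the whole neighbourhood of a vertex. Squares of vectors are taken entrywise.

**Lemma 7.** *One can computably assign distinct labels $p_a\in\mathbb N$ to the vertices of all graphs so that, for every graph $G$ and vertex $a\in V(G)$, the number $B_a=\sum_{b\sim a}(p_b-p_a)^2$ and the labels satisfy:*

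1. *$(p_c-p_a)^2>B_a$ for every vertex $c$ of any other graph;*
2. *the only solution in $\mathbb N$ of $\sum_{b\in V(G)\setminus\{a\}}n_b(p_b-p_a)^2=B_a$ has $n_b=1$ for $b\sim a$ and $n_b=0$ otherwise;*
3. *the vectors $(I+\mathcal P_G)p$ and $(I+\mathcal P_G)p^2$ are nonnegative.*

*Proof.* Let $V(G)=\{1,\dots,M\}$, and first take real labels in the box $2b<p_b<2b+1$. Then $1<|p_b-p_a|<2M$ for $b\ne a$, so every solution in statement 2 has $n_b<4M^3$.

Each of the finitely many unwanted choices of $a$ and $(n_b)$ imposes a polynomial equation on $p$. The equation is nontrivial, because some $p_b^2$ with $b\ne a$ has a nonzero coefficient. Choose a rational point of the box that satisfies none of these equations, and clear denominators. Statement 2 is preserved by scaling.

Adding a common integer to the labels of $G$ changes neither statement 2 nor the numbers $B_a$. Process the graphs one at a time. A sufficiently large shift gives statement 3, and gives statement 1 in both directions between $G$ and all earlier graphs. Every choice can be made by a terminating search. ∎

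**Theorem 8.** *A family $\mathcal C$ of graphs is the consensus set of a polynomial agent if and only if it is quotient-closed.*

*Moreover, there are fixed vector fields $f^{(0)},f^{(1)},f^{(2)}$ on $\mathbb R^{74}$, of degree at most two, and a fixed point $x^*\in\mathbb R^{74}$ with the following property. Put $f_\theta=f^{(0)}+f^{(1)}\cos\theta+f^{(2)}\sin\theta$. For every quotient-closed $\mathcal C$ there is $\theta\in\mathbb R$ such that the formation*

$$\dot x_i=f_\theta(x_i)+\operatorname{diag}(1,0,\dots,0)\sum_{j\sim i}(x_j-x_i)$$

*behaves as follows:*

1. *on every graph, $\mathbf 1\otimes x^*$ is locally exponentially stable;*
2. *on every graph in $\mathcal C$, it is globally asymptotically stable;*
3. *on every graph outside $\mathcal C$, there is a solution along which the first coordinates of the agents converge to pairwise distinct values.*

*Proof.* Necessity is Lemma 3. For sufficiency, take $z=(\xi,p,q,k,B,m,K,s)$ and the four equations

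$$\begin{aligned}
y&=p^2+\sqrt2\,p+\sqrt3, & \xi&=k+\sqrt2\,q+\sqrt3,\\
B&=2pq-p^2-k, & m&=(p+B)^2+p.
\end{aligned} \tag{14}$$

Impose $p,q,k\in\mathbb N$ by three power conditions with $\omega=1$ and $Q=1$. Add two more, with $\omega=4$ and $\omega=e^{\mathrm i\theta}$:

$$m\in\mathbb N,\quad4^m=K;\qquad K\in\mathbb N,\quad\cos(K\theta)=s^2. \tag{15}$$

The associated agent has order $8+4+55+7=74$ and depends on $\theta$ as stated. Lemma 6 gives statement 1.

Using the labels of Lemma 7, define

$$S=\{(p_a+B_a)^2+p_a:\ a\in V(G),\ G\notin\mathcal C\},\qquad
\theta=\pi\sum_{m\in\mathbb N\setminus S}4^{-m}.$$

Modulo $2\pi$, the angle $4^m\theta$ lies in $[0,\pi/3]$ if $m\in S$, and in $[\pi,4\pi/3]$ otherwise. Thus (15) can be satisfied exactly when $m\in S$.

Suppose $H\notin\mathcal C$. Give its vertices their own labels, and set $q=(I+\mathcal P_H)p$ and $k=(I+\mathcal P_H)p^2$. These have entries in $\mathbb N$ by Lemma 7. For any vector $p$, these two formulas imply

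$$2p_iq_i-p_i^2-k_i=2p_i(\mathcal P_Hp)_i-(\mathcal P_Hp^2)_i=\sum_{j\sim i}(p_j-p_i)^2. \tag{16}$$

Defining $y,\xi,B,m$ by (14), we get $m_i\in S$ and $(I+\mathcal P_H)y=\xi$. This yields a certificate with all vertices active and all $y_i$ distinct. Lemma 6 gives statement 3.

For statement 2, it suffices to show that a graph $H$ with a certificate has a quotient outside $\mathcal C$. Let $\mathbf 1_{\mathcal A}$ be the indicator of the active vertices, and put $W=(I+\mathcal P_H)^{-1}$. The entries of $W$ are rational and, since $H$ is connected, strictly positive. Its row sums equal one. Inactive vertices have $z_i=0$, so

$$y=Wk+\sqrt2\,Wq+\sqrt3\,W\mathbf 1_{\mathcal A}.$$

Compare this with (14) at an active vertex $i$. The numbers $1,\sqrt2,\sqrt3$ are linearly independent over $\mathbb Q$, so $(W\mathbf 1_{\mathcal A})_i=1$. This forces every vertex to be active. The same comparison at all vertices gives $Wk=p^2$ and $Wq=p$. By (16),

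$$B_i=\sum_{j\sim i}(p_j-p_i)^2\in\mathbb N. \tag{17}$$

The map $(p,B)\mapsto m=(p+B)^2+p$ is injective on $\mathbb N^2$, since $\lfloor\sqrt m\rfloor=p+B$. As $m_i\in S$, we have $(p_i,B_i)=(p_a,B_a)$ for a unique vertex $a=a(i)$ of a graph outside $\mathcal C$.

By (17) and statement 1 of Lemma 7, adjacent vertices of $H$ are assigned vertices of the same graph. By connectedness, all $a(i)$ lie in one graph $G\notin\mathcal C$. Apply statement 2 of Lemma 7 to (17), with $n_b$ the number of neighbours $j$ of $i$ having $a(j)=b$. It shows that $i\mapsto a(i)$ is a quotient map from $H$ to $G$. ∎

The eigenvalues in Step 4 of Lemma 6 do not depend on $\theta$. Local spectral analysis at the consensus equilibrium therefore gives the same answer for all the families in Theorem 8.

The real parameter is unnecessary when the family has an effective description.

**Corollary 9.** *If $\mathcal C$ is quotient-closed and its complement is recursively enumerable, then $\mathcal C$ is the consensus set of a quadratic agent with integer coefficients and the coupling of Theorem 8, possibly of larger order.*

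*Proof.* The set $S$ is now recursively enumerable. By the Davis–Putnam–Robinson–Matiyasevich theorem [17], there is an integer polynomial $D$ such that a natural number $m$ belongs to $S$ exactly when $D(m,h)=0$ for some vector $h$ of natural numbers.

Replace (15) by this equation. Impose integrality of $m$ and $h$ by power conditions with $\omega=1$ and $Q=1$, and reduce the degree to two by introducing unknowns for products. Replace $\sqrt2$ by an unknown $\beta$ subject to $\beta^2=2$ and $\beta=(\beta')^2$, and treat $\sqrt3$ likewise. All coefficients in (5)–(7) are then integers, and the proof of Theorem 8 applies unchanged. ∎

## V. Variation on the main result

The non-consensus solution in Theorem 8 starts from a specially chosen state, and its clocks $\tau_i$ are unbounded. We now examine when it can be replaced by a stable equilibrium.

### A. A robust version for finitely many graphs

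In this subsection only, edges may carry positive real weights. Quotients are still defined by (3).

**Theorem 10.** *Let $\mathcal C$ and $\mathcal F$ be finite sets of weighted graphs such that no member of $\mathcal F$ is a quotient of a member of $\mathcal C$. There is a polynomial $f:\mathbb R^2\to\mathbb R^2$ for which (2), with $g(x)=-x$, has:*

1. *a globally asymptotically stable consensus equilibrium on each graph in $\mathcal C$;*
2. *a locally exponentially stable non-consensus equilibrium on each graph in $\mathcal F$.*

*Both properties persist under sufficiently small changes of the coefficients of $f$ that do not raise its degree.*

*Proof.* Let $\mathcal P'$ be block diagonal, with the Laplacians of $\mathcal F$ as blocks. Choose a vector $p$ whose entries are linearly independent over the field generated by all the edge weights.

Write $x=(y,w)$. Choose a smooth $\psi:\mathbb R^2\to[0,1]$ vanishing exactly at the points $(p_a,1)$, and a smooth $\phi$ with $\phi(p_a,1)=((I+\mathcal P')p)_a$. Take $1-\psi$ and $\phi$ with compact support in $\{w>1/2\}$. Set

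$$f_0(y,w)=\big(-y+\phi(y,w),\ -\psi(y,w)\,w\big).$$

Then $f_0(x)=-x$ for $\|x\|\le1/2$, and also for $\|x\|\ge R$ with some $R>1$.

Let $\mathbb B_\varrho$ be the closed disc of radius $\varrho$. The coupling cannot increase $\max_i\|x_i\|$. Hence $\mathbb B_\varrho^N$ is forward invariant for any field with $x^\top f(x)<0$ on $\|x\|=\varrho$. If this inequality holds for all $\|x\|\ge R$, every solution enters $\mathbb B_R^N$.

Consider $f_0$ on a graph $H\in\mathcal C$. We have

$$\frac12\frac d{dt}\|w\|^2=-w^\top\mathcal P_Hw-\sum_i\psi(x_i)w_i^2.$$

By LaSalle's principle, on the limit set of a solution we have $w=c\mathbf 1$ and $c\,\psi(x_i)=0$ for all $i$, with $c$ constant.

If $c\ne0$, the limit set is finite, so it is one equilibrium. There $y=Ep$, where $E$ is the matrix of a map from $V(H)$ to the vertices of the graphs in $\mathcal F$. The equilibrium equation reads $(\mathcal P_HE-E\mathcal P')p=0$, and independence gives $\mathcal P_HE=E\mathcal P'$. Adjacent vertices thus have equal or adjacent images. So the image lies in one member of $\mathcal F$, which is a quotient of $H$. This is excluded. Hence $w\to0$, and then $y\to0$.

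Next, there is $\delta\in(0,1/4)$ such that statement 1 holds for every $C^1$ field $f$ satisfying

$$\|f-f_0\|<\delta\text{ on }\mathbb B_R,\qquad
\|Df+I\|<\tfrac12\text{ on }\mathbb B_{1/2},\qquad
x^\top f(x)<0\text{ for }\|x\|\ge R. \tag{18}$$

Indeed, by compactness and finiteness of $\mathcal C$, there is a time at which all solutions for $f_0$ starting in $\mathbb B_R^N$ lie in $\mathbb B_{1/4}^N$. For small $\delta$, Gronwall's inequality places the corresponding solutions for $f$ in $\mathbb B_{1/2}^N$. This convex set is forward invariant, and the formation is a contraction on it. It contains a consensus equilibrium, since $f$ has a zero in the invariant disc $\mathbb B_{1/2}$.

Using cut-off functions with small supports, modify $f_0$ so that near each $(p_a,1)$ it equals $f_0(p_a,1)-(x-(p_a,1))$. The resulting smooth field $f_1$ still satisfies (18). On each $G\in\mathcal F$, the assignment $x_a=(p_a,1)$ is a non-consensus equilibrium with Jacobian $-(I+\mathcal P_G)\otimes I_2$. It persists under $C^1$-small perturbations.

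Finally, approximate $f_1$ closely in $C^1(\mathbb B_{3R})$ by a polynomial $f_2$, and put

$$f(x)=f_2(x)-\big(\|x\|/(2R)\big)^{2l}x.$$

For large $l$, the added term is $C^1$-small on $\mathbb B_R$, points inwards, and dominates $f_2$ outside $\mathbb B_{3R}$. Thus (18) and statement 2 hold. In addition, $x^\top f(x)\le-c'\|x\|^{2l+2}$ for $\|x\|\ge R$, with some $c'>0$. All the conditions used are therefore open among polynomials of degree at most $2l+1$. ∎

### B. Equilibria do not suffice for infinite families

The finiteness assumption in Theorem 10 cannot be dropped, even with arbitrary order and polynomial coupling. The proof uses a counting method from learning theory [18].

**Theorem 11.** *There is a quotient-closed family $\mathcal C$ such that every polynomial agent with consensus set $\mathcal C$ fails to reach consensus on some graph on which it has no non-consensus equilibrium.*

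*Proof.* Fix an order $n$ and a degree bound $d$. The agents are then parametrised by a fixed number of real coefficients. On an $N$-vertex graph, the existence of a non-consensus equilibrium is an existential formula with $nN$ quantified variables and two polynomials of degree at most $2d+2$.

We use two bounds from [19, Chapters 7 and 14]. First, such a formula is equivalent to a Boolean combination of sign conditions on $2^{O(N)}$ polynomials in the coefficients, each of degree $2^{O(N)}$. Second, in a fixed number of variables, the number of sign patterns of a list of polynomials is polynomially bounded in the length of the list and the maximum degree.

There are at most $2^{N^2}$ graphs on $N$ vertices. So, as the agent varies, the set of those having a non-consensus equilibrium takes at most $2^{O(N^2)}$ values. On the other hand, there are at least $2^{\binom{N-1}2}/N!$ graphs on $N$ vertices, as one sees by making one vertex adjacent to all others. For large $N$, some set $\mathcal F_{n,d}$ of $N$-vertex graphs is therefore not among these values.

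Choose a different large prime $N=N(n,d)$ for each pair $(n,d)$. Let $\mathcal C$ consist of the $N(n,d)$-vertex graphs outside $\mathcal F_{n,d}$, over all pairs. It is quotient-closed because these sizes are prime. Suppose an agent of order $n$ and degree at most $d$ has consensus set $\mathcal C$. Then the $N(n,d)$-vertex graphs with a non-consensus equilibrium form a subset of $\mathcal F_{n,d}$, and by construction this subset is proper. ∎

## VI. Examples

### A. Trees and paths

A cycle in a quotient of $H$ lifts to a 2-regular subgraph of $H$, and a quotient map cannot increase degrees. Hence trees form a quotient-closed family, and so do paths. By Corollary 9, some quadratic agent with integer coefficients reaches consensus on every path and on no other graph. For this agent, adding any edge to a path destroys global consensus.

No affine agent can do this. The three-vertex path has nonzero eigenvalues $1$ and $3$, while the triangle has only $3$, so consensus on the path implies consensus on the triangle. Degree two in Theorem 8 is therefore minimal.

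### B. Graphs of prime size

Every family of graphs with prime numbers of vertices is quotient-closed. For instance, some quadratic agent with integer coefficients reaches consensus exactly on the Hamiltonian graphs of prime size.

### C. The eigenvalue test of [5]

Our results do not exclude sufficient conditions based on eigenvalues. We note, however, that Theorem 7 in the arXiv version of [5], which we have not used, is not valid as printed.

In its notation, take two scalar agents with $f(x)=x-x^3$, $A_b=0$, $l=1$, $L_1=1$ and $\lambda_2=2$. Apart from the slack terms, the matrix in its second LMI is a Gram matrix of $6x^2-4x^4$. The slack terms can place $-4x^4$ on the diagonal and $6x^2$ in the entries for $1\cdot x^2$, which the projection $\Pi$ deletes. The test is then satisfied, although the two uncoupled agents can rest at $1$ and $-1$. The proof there discards the slack term of the zero eigenvalue, which need not vanish. We have not checked the journal version.

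## VII. Conclusion

For polynomial agents on connected simple graphs, passage to quotients is the only restriction on the set of graphs where global consensus holds. One quadratic agent with one real parameter realises every possibility, and planar agents realise every finite possibility robustly. We have not tried to minimise the order 74. It remains open whether every quotient-closed family can be realised with all solutions bounded, or with consensus failing from an open set of initial states.
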